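# Tight Oracle Complexity of Sampling from Gaussian Mixtures with Means on $k$ Spheres

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed Langevin Monte Carlo is known to sample efficiently from a mixture of arbitrarily many unit-covariance Gaussians on $\mathbb R^d$ when all the means have the same norm. We ask what happens when the norms take $k$ values, and show that each additional value costs a factor of $d$. Specifically, fix $k$ and the accuracy, and let the norms be at most $R$, where $20k^2\log d\le R^2\le\operatorname{polylog}d$. Then the optimal number of calls to the potential and its gradient is $\widetilde\Theta(d^{k-1})$. If the oracle returns all derivatives of order at most $p$, the optimal number is
$$\widetilde\Theta\big(d^{\,\max(k-1-\lfloor p/2\rfloor,\;0)}\big).$$
Thus gradients do not lower the exponent, while Hessians lower it by one. The upper bound needs no knowledge of the norms. The lower bound holds for every adaptive randomized algorithm, even if the norms are known and the normalized density is evaluated exactly.

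## 1 Introduction

We consider sampling from a Gaussian mixture $\pi=\mu*\mathcal N(0,I)\propto\mathrm e^{-V}$ on $\mathbb R^d$, where $\mu$ is unknown and $V$ is accessed through an oracle. Such mixtures are the standard test for multimodal samplers. The usual guarantees for tempering deteriorate with the number of components or with the smallest weight (Ge et al., 2018).

Example 2 of Guo et al. (2025) is an exception. They bound the complexity of annealed Langevin Monte Carlo (ALMC) by the Wasserstein action of the annealing curve. For the curve $\pi_\lambda\propto\pi\,\mathrm e^{-\lambda\|\cdot\|^2/2}$, they show that the action is polynomial, whatever the number of components, provided that all the means lie on one sphere around the origin. Equal norms keep the mixture weights constant along the curve. With two different norms the weights change, mass must pass between modes, and the action can be exponentially large (Guo et al., 2026; see also Chen & Liu, 2026).

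This leads to the question studied here: *what is the cost of sampling when the means lie on two spheres, or on $k$ spheres?* We show that the cost stays polynomial for each fixed $k$, and we determine its degree.

**Contributions.** Let $p$ be the order of the oracle and $R$ a bound on the norms. Throughout, we write
$$a:=\lfloor p/2\rfloor,\qquad b:=(k-1-a)\vee0.$$

- In Sec. 4.2, we give an annealed sampler that makes $O_k(d^bR^2\log(2R/\varepsilon))$ queries when the radii are known. The same exponent $b$ is attained for known spheres with different centers.
- In Sec. 4.3, we attain the exponent $b$ when the radii are unknown. A direct use of the method of moments would replace $k-1$ by $2k-1$.
- In Sec. 5, we prove that $\Omega_k(d^b)$ queries are necessary. The proof hides one component behind the midpoints of a set with few distances.

**Comparison of quantitative results.** Tab. 1 lists the relevant bounds. For $k\ge2$, the earlier ones either depend on the weights or are exponential in $R^2$. For example, take two spheres, $R=\log d$, arbitrary weights, and a first-order oracle. The best earlier bound in the table is $d^{\Theta(\log d)}$, and we show that the truth is $\widetilde\Theta(d)$.

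*Table 1: Queries for accuracy $\varepsilon$ in total variation, when all means have norm at most $R$.*

| Result | Further assumptions | Oracle order | Complexity |
|---|---|---|---|
| Simulated tempering (Ge et al., 2018) | weights $\ge w_{\min}$ | $1$ | $\operatorname{poly}(d,R,\varepsilon^{-1},w_{\min}^{-1})$ |
| ALMC (Guo et al., 2025) | one norm | $1$ | $\widetilde O(d^5\operatorname{poly}(R)\,\varepsilon^{-6})$ |
| Gaussian tilting (Vence-Nogueira, 2026) | none | $0$ | $O(R\,\mathrm e^{R^2/8})$ |
| **Thm. 2** | $k$ known norms | $p$ | $O_k(d^bR^2\log(2R/\varepsilon))$ |
| **Thm. 3** | $k$ unknown norms | $p$ | $\widetilde O_k(d^bR^{8k+8}\varepsilon^{-3})$ |
| **Thm. 4 (lower bound)** | $k$ known norms, $R^2\ge20k^2\log d$ | $p$ | $\Omega_k(d^b)$ |

**Related works.**

1. *Samplers based on diffusions.* Our curve is that of stochastic localization (Eldan, 2013). On a sphere its quadratic tilt is constant, a fact used to sample on the hypercube from the Laplace transform (Anari et al., 2023; 2024). We follow the curve by a two-point rejection step of the kind used by Gopi et al. (2022) and Fan et al. (2023). The case $k=1$ is a short consequence of these ideas, and our contribution concerns $k\ge2$.

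2. *Lower bounds for multimodal sampling.* Ge et al. (2018), He & Zhang (2025), and Vence-Nogueira (2026) hide a mode by making different potentials agree on most of the space. Exact Gaussian mixtures are real analytic, so they cannot agree in this way. Xun & Price (2026) use Gaussian mixtures, but with approximate scores at many noise levels. We instead make a product vanish at the query points, as in the lower bound for cubature of Stroud (1960). The coefficients are controlled by a leverage-score argument in the style of Cohen et al. (2015).

3. *Moments and trace estimation.* For unknown radii, we compare atomic measures through their moments by Newton interpolation, following Wu & Yang (2020). We estimate the higher moments with random directions (Hutchinson, 1989), after removing the dominant part of the measure. This is similar in spirit to the deflation of Meyer et al. (2021).

**Notations and definitions.** We write $\wedge$ and $\vee$ for minimum and maximum, $\|\cdot\|$ for the Euclidean norm, and $\Delta$ for the Laplacian. The constant in $O_k$ or $\Omega_k$ depends only on $k$, and a tilde hides polylogarithmic factors. The *$p$-jet* of a function at a point is the list of its partial derivatives of order at most $p$ there. The total-variation distance is $\operatorname{TV}(\nu,\nu')=\sup_A|\nu(A)-\nu'(A)|$.

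## 2 Preliminaries

### 2.1 Probabilistic Inequalities

We use Gaussian concentration and hypercontractivity in the following forms (Bakry et al., 2014; Janson, 1997).

**Lemma 1.** *Let $g$ be a standard Gaussian vector.*

1. *If $f$ is $\lambda$-Lipschitz and $\mathbb Ef(g)=0$, then $\mathbb E\,\mathrm e^{sf(g)}\le\mathrm e^{s^2\lambda^2/2}$ for all $s$.*
2. *If $f$ is a polynomial of degree at most $D$, then $\mathbb Ef(g)^4\le9^D(\mathbb Ef(g)^2)^2$.*

For nonzero finite measures $\nu,\nu'$, the triangle inequality gives
$$\operatorname{TV}\Big(\frac{\nu}{\|\nu\|_1},\frac{\nu'}{\|\nu'\|_1}\Big)\le\frac{\|\nu-\nu'\|_1}{\|\nu\|_1}.\tag{1}$$

### 2.2 Newton Interpolation

Let $\tau\ge0$. The polynomial interpolating $s\mapsto\mathrm e^{\tau s}$ at distinct points $s_1,\dots,s_r\in[0,1]$ is
$$\sum_{j=0}^{r-1}c_j\prod_{i=1}^j(s-s_i),\qquad0\le c_j\le\frac{\tau^j}{j!}\,\mathrm e^{\tau\max_is_i}.\tag{2}$$
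The bound on $c_j$ is the mean value theorem for divided differences. The absolute values of the coefficients of $\prod_{i\le j}(s-s_i)$ sum to at most $2^j$.

## 3 Problem Setup

**Assumption 1.** *The target is $\pi=\mu*\mathcal N(0,I)\propto\mathrm e^{-V}$. The probability measure $\mu$ is concentrated on at most $k$ spheres centered at the origin, with radii in $[0,R]$, where $R\ge1$.*

The measure $\mu$ need not be discrete, and we assume no separation between means or between radii. Components with covariance $\beta^{-1}I$ and means of norm at most $r$ reduce to this case with $R^2=\beta r^2$.

**Assumption 2.** *A query at $x\in\mathbb R^d$ returns the exact $p$-jet of $V$ at $x$.*

An algorithm knows $d,k,R$ and $\varepsilon\in(0,\frac12]$. Its queries and its output are measurable functions of its random seed and of the earlier answers. Computation between queries is free. Let $Q_p(d,k,R,\varepsilon)$ be the optimal worst-case expected number of queries for producing a sample whose law is within $\varepsilon$ of $\pi$ in TV distance.

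**Theorem 1.** *Fix $k\ge1$, $p\ge0$, and $\varepsilon\in(0,\frac12]$. If $20k^2\log d\le R^2\le\operatorname{polylog}d$, then, as $d\to\infty$,*
$$Q_p(d,k,R,\varepsilon)=\begin{cases}\widetilde\Theta\big(d^{\,k-1-\lfloor p/2\rfloor}\big),&p<2k-2,\\[2pt]\widetilde O(1),&p\ge2k-2.\end{cases}$$

This follows from the non-asymptotic Thms. 3 and 4. For $p<2k-2$, a condition $R^2\gtrsim\log d$ is necessary, by the dimension-free bound $O(R\,\mathrm e^{R^2/8})$ in Tab. 1.

## 4 Analysis of the Annealed Sampler

We first choose a curve that preserves the mixture weights and reduce sampling to evaluating its densities. We then evaluate them, first with known radii and then with unknown radii.

### 4.1 A Weight-Preserving Curve

For a constant $c>0$ determined by the normalization of $V$,
$$L(x):=\mathrm e^{\|x\|^2/2-V(x)}=c\int\mathrm e^{\langle x,y\rangle-\|y\|^2/2}\mu(\mathrm dy).$$
A query reveals the $p$-jet of $L$. For $t\in[0,1]$, define
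$$u_t(x):=c\int\mathrm e^{\langle x,y\rangle-t\|y\|^2/2}\mu(\mathrm dy).$$
The function $\log u_t$ is $R$-Lipschitz, since its gradient is an average of points in the support of $\mu$.

Let $h=1/M$, and consider the Markov chain with $x_0=0$ and transition densities
$$x_\ell\mid x_{\ell-1}\ \propto\ u_{\ell h}(x_\ell)\,\mathcal N(x_\ell;x_{\ell-1},hI),\qquad1\le\ell\le M.\tag{3}$$
The normalizing constant in (3) is $u_{(\ell-1)h}(x_{\ell-1})$. The ratios telescope, so $x_\ell$ has density proportional to $u_t(x)\mathcal N(x;0,tI)$ with $t=\ell h$. In particular, $x_M\sim\pi$.

When $k=1$, we have $u_t\propto L$, and this density is $\pi_\lambda$ with $\lambda=1/t-1$. The curve in Example 2 of Guo et al. (2025) is therefore the stochastic localization curve. For $k\ge2$ the two curves differ.

An **$\eta$-estimator** is a randomized procedure that, given $(t,x)$, returns $\widehat u>0$ such that $|\log\widehat u-\log u_t(x)|\le\eta$ with probability at least $1-\eta$.

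> **Algorithm 1: Annealed sampler**
>
> 1. Set $M=\lceil32R^2\log(2R/\varepsilon)\rceil$, $h=1/M$, $\eta=\varepsilon/(50M)$, and $x_0=0$.
> 2. For $\ell=1,\dots,M$, repeat the following until a point is accepted:
>    - Draw $x',x''$ independently from $\mathcal N(x_{\ell-1},hI)$.
>    - Run an $\eta$-estimator at $(\ell h,x')$ and $(\ell h,x'')$ with fresh randomness, obtaining $\widehat u'$ and $\widehat u''$.
>    - Accept $x_\ell=x'$ with probability $1\wedge\frac{\widehat u'}{\mathrm e\,\widehat u''}$.
> 3. Output $x_M$.

From now on, $M$ and $\eta$ have these values. The next lemma is proved in App. A.

**Lemma 2.** *If $\mu$ is supported in the ball of radius $R$, the output law of Alg. 1 is within $\varepsilon$ of $\pi$ in TV distance. The expected number of calls to the estimator is at most $12M$.*

For $k=1$, the factor $u_t/L$ cancels in the acceptance ratio. Hence $12M$ values of $V$ suffice in every dimension, without knowledge of the radius.

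### 4.2 Known Radii

Fix $x$. Draw $y$ from the probability measure proportional to $\mathrm e^{\langle x,y\rangle-\|y\|^2/2}\mu(\mathrm dy)$, and put $Z=y/R$, so that $\|Z\|\le1$. Then
$$u_t(x)=L(x)\,\mathbb E\,\mathrm e^{\tau\|Z\|^2},\qquad\tau:=\tfrac12(1-t)R^2.\tag{4}$$
The expectation in (4) is at least $1$, so computing it within $\eta/2$ gives an $\eta$-estimator. Define
$$S:=\#\{v\in\mathbb Z^d:\|v\|_1\le b\}\le2^b\binom{d+b}{b}=O_k(d^b).$$

**Lemma 3.** *Let $x,g\in\mathbb R^d$. To any prescribed additive accuracy, one can compute*

1. *all of $\mathbb E\|Z\|^{2i}$, $0\le i\le k-1$, with $S$ queries;*
2. *all of $\mathbb E[\|Z\|^{2i}\langle g,Z\rangle^{2j}]$, $0\le i\le k-1$, $0\le j\le k$, with $(2k+1)S$ queries.*

*In both cases, $x$ is among the query points.*

*Proof.* For $i\le a$, queries at $x$ and $x+v/R$ give the exact value of
$$\frac{\Delta^iL(x+v/R)}{R^{2i}L(x)}=\mathbb E\big[\|Z\|^{2i}\mathrm e^{\langle v,Z\rangle}\big].\tag{5}$$
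Let $\chi_\delta(w)=(\mathrm e^{\delta w}+\mathrm e^{-\delta w}-2)/\delta^2$ and $q_\delta(z)=\sum_{l=1}^d\chi_\delta(z_l)$. As $\delta\to0$,
$$\|z\|^{2(i\wedge a)}\,q_\delta(z)^{(i-a)\vee0}\,\chi_\delta(\langle g,z\rangle)^j\longrightarrow\|z\|^{2i}\langle g,z\rangle^{2j}$$
uniformly on the unit ball. We can therefore choose $\delta$ to meet the prescribed accuracy without knowing $\mu$.

The left-hand side is a known linear combination of the functions $\|z\|^{2(i\wedge a)}\mathrm e^{\delta\langle v+lg,z\rangle}$, where $v\in\mathbb Z^d$, $\|v\|_1\le b$, and $l\in\{-j,\dots,j\}$. Their expectations are given by (5). $\square$

**Theorem 2.** *Under Assump. 2, the following expected numbers of queries suffice for accuracy $\varepsilon$.*

1. *Under Assump. 1 with known radii: $12MS$.*
2. *If $\mu$ is concentrated on $k$ known spheres with arbitrary centers, all contained in the ball of radius $R$: $12MS\binom{D+k}{k}$, where $D=O(R^2+\log\varepsilon^{-1})$.*

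*Proof.* (1) The variable $\|Z\|^2$ takes at most $k$ known values. On them, $\mathrm e^{\tau s}$ equals a known polynomial of degree at most $k-1$. By (4) and Lem. 3, $S$ queries give an $\eta$-estimator, and Lem. 2 applies.

(2) Let $T$ be a Taylor polynomial of $\mathrm e^{\tau s}$ with error at most $\eta/4$ on $[0,1]$. Its degree can be taken to be $D=O(R^2+\log\varepsilon^{-1})$. The $i$-th rescaled sphere, with center $c_i$, has an equation $\|z\|^2=\ell_i$, where $\ell_i$ is an affine function of $\langle c_i,z\rangle$.

Divide $T(s)$ by $\prod_{i=1}^k(s-\ell_i)$, treating the $\ell_i$ as indeterminates. The remainder has degree at most $k-1$ in $s$ and total degree at most $D$. Hence $T(\|Z\|^2)$ is almost surely a known linear combination of the terms
$$\|Z\|^{2i}\prod_{l=1}^k\langle c_l,Z\rangle^{n_l},\qquad i\le k-1,\quad\textstyle\sum_ln_l\le D.$$
Proceed as in Lem. 3, also replacing $\langle c_l,z\rangle$ by $(\mathrm e^{\delta\langle c_l,z\rangle}-1)/\delta$. This uses at most $S\binom{D+k}{k}$ frequencies $\delta(v+\sum_ln_lc_l)$, and Lem. 2 completes the proof. $\square$

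### 4.3 Unknown Radii

A probability measure with $k$ unknown atoms is determined by $2k-1$ moments. Computing all of them by finite differences would raise the exponent by up to $k$. The next theorem, proved in App. B, avoids this loss.

**Theorem 3.** *Under Assumps. 1 and 2,*
$$Q_p(d,k,R,\varepsilon)=O_k\Big(d^b\,\frac{R^{8k+8}}{\varepsilon^3}\log^4\frac{2R}{\varepsilon}\Big).$$

*Sketch of Proof.* Averaging the second part of Lem. 3 over Gaussian directions $g$ gives unbiased estimates of the missing moments of $\|Z\|^2$. A crude error bound is not enough, because the largest atom may have mass $w_*$ exponentially small in $R^2$ and still dominate (4).

We therefore search for a monic polynomial $\widehat P$ of degree $k-1$ that makes the sampled quantities small. The polynomial vanishing on all the other atoms is a competitor, so the minimum is $O_k(w_*)$. The Monte Carlo error in $\mathbb E[\|Z\|^{2j}\widehat P(\|Z\|^2)]$ is then a small fraction of $w_*$. A triangular system transfers this accuracy to all $2k-1$ moments, and (2) turns it into a relative error bound for (4). $\square$

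## 5 Analysis of the Lower Bound

**Theorem 4.** *Let $n=\binom d{k-1}\ge1000$, $R^2\ge20(k-1)\log n$, and $\varepsilon\le\frac12$. Then*
$$Q_p(d,k,R,\varepsilon)\ge\frac1{1024}\binom d{k-1}\Big/\binom{d+a}{a}.$$
*This holds even if $V=-\log\pi$ is normalized and the algorithm is given the radii and a finite set containing all the means.*

We derive it from a statement about arbitrary separated sets, proved in App. C.

**Proposition 1.** *Let $n\ge1000$, and let $y_1,\dots,y_n\in\mathbb R^d$ satisfy $\|y_i-y_j\|^2\ge40\log n$ for $i\ne j$. Put $m_{ij}=(y_i+y_j)/2$. Suppose that an algorithm, given the order-$p$ oracle for $V=-\log\pi$, has TV error at most $\frac12$ for every mixture $\pi$ of the Gaussians $\mathcal N(m_{ij},I)$, $i\le j$. Then its worst-case expected number of queries is at least $n\big/\big(1024\binom{d+a}a\big)$.*

*Sketch of Proof.* We put one heavy component at an unknown $y_i$, and light components with random weights at all the $m_{jl}$. The heavy component is proportional to $\psi_i^2$, where $\psi_i(x)=\mathrm e^{-\|x-y_i\|^2/4}$.

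After few queries, the $a$-jets of the $\psi_j$ at the query points span a space of dimension much smaller than $n$. For most $i$, the jets of $\psi_i$ can then be matched by two combinations $A$ and $A'$ of the other $\psi_j$, on disjoint sets of indices. The product $(\psi_i-A)(\psi_i-A')$ has zero $(2a+1)$-jet at every query point, and $2a+1\ge p$. So the oracle cannot distinguish $\psi_i^2$ from $\psi_iA+\psi_iA'-AA'$.

The latter contains only products $\psi_j\psi_l$ with $j\ne l$. Each is a tiny multiple of the Gaussian centered at $m_{jl}$, so the randomness of the light weights absorbs it. $\square$

*Proof of Thm. 4.* Let the $y_i$ be the vectors $s\mathbf 1_B$, where $s^2=20\log n$ and $B$ ranges over the $(k-1)$-element subsets of $\{1,\dots,d\}$. Their squared distances are at least $2s^2$. If $|B\setminus B'|=j$, then
$$\Big\|\frac{s\mathbf 1_B+s\mathbf 1_{B'}}2\Big\|^2=s^2\Big(k-1-j+\frac{2j}4\Big)=s^2\Big(k-1-\frac j2\Big).$$
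Since $0\le j\le k-1$, the midpoints have at most $k$ norms, all at most $R$. Now apply Prop. 1. $\square$

The two bounds explain the same exponent in different ways. The sampler evaluates a polynomial of degree $k-1$ in the Laplacian, and the oracle supplies $a$ of these powers for free. The lower bound uses about $d^{k-1}$ candidate modes, and each query imposes only about $d^a$ linear conditions on their square roots.

## 6 Conclusions and Future Work

We have determined the dimension exponent for sampling Gaussian mixtures whose means have $k$ distinct norms, for oracles of every order. The equal-norm example of Guo et al. (2025) is the first level of a strict polynomial hierarchy. Since Thm. 4 covers all algorithms, no other annealing curve can lower the exponent, however small its action.

Our results concern query counts in an exact oracle model. The finite differences in Lem. 3 need high-precision evaluations, and we make no claim of robustness to noise. The bounds match up to logarithms for polylogarithmic $R$ and fixed accuracy, and the optimal dependence on $R$ and $\varepsilon$ remains open. The hard instances have squared radii in arithmetic progression, and it would be interesting to know whether generic radii are equally hard. Spheres with unknown centers are another natural case.

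## A Proof of Lem. 2

Fix $\ell$ and $x_{\ell-1}$, and put $W=\log u_{\ell h}(x')-\log u_{\ell h}(x'')$. The variable $W$ is symmetric, and it is an $R\sqrt{2h}$-Lipschitz function of a standard Gaussian vector. We compare three weightings of the law of $(x',x'')$.

**Ideal weight.** The weight $\mathrm e^{W-1}$ has total mass at least $\mathrm e^{-1}$, by Jensen's inequality. After normalization, the law of $x'$ is exactly (3).

**Truncated weight.** Replace the weight by $1\wedge\mathrm e^{W-1}$. With $s=M/(2R^2)\ge1$, Lem. 1 bounds the lost mass by
$$\mathbb E(\mathrm e^{W-1}-1)_+\le\mathbb E\,\mathrm e^{s(W-1)}\le\mathrm e^{s^2R^2/M-s}=\mathrm e^{-M/(4R^2)}.$$
By (1), the normalized law changes by at most $\mathrm e^{1-M/(4R^2)}$. The new mass is at least $\mathrm e^{-1}\Pr(W\ge0)\ge1/(2\mathrm e)$.

**Estimated weight.** Given $(x',x'')$, both estimates are accurate with probability at least $1-2\eta$. The function $w\mapsto1\wedge\mathrm e^w$ is $1$-Lipschitz, so the conditional acceptance probability changes by at most $4\eta$. By (1), the accepted law changes by at most $8\mathrm e\eta\le22\eta$.

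The acceptance probability is at least $1/(2\mathrm e)-4\eta\ge1/6$. Each trial makes two calls, which gives $12M$ calls in expectation.

Coupling with the chain (3) one step at a time bounds the final error by $M\mathrm e^{1-M/(4R^2)}+22M\eta$. The second term is less than $\varepsilon/2$. For the first, put $z=2R/\varepsilon\ge4R$. Then $M\le33R^2\log z$, and
$$M\mathrm e^{1-M/(4R^2)}\le90R^2z^{-7}\le R/z=\varepsilon/2.\qquad\square$$

## B Proof of Thm. 3

By Lem. 2, it suffices to construct an $\eta$-estimator that makes $O_k(R^{8k}\eta^{-3}S)$ queries. Fix $(t,x)$ and let $\kappa$ be the law of $\|Z\|^2$. It has at most $k$ atoms, all in $[0,1]$.

For any probability measure $\kappa'$ of this kind, let $w(\kappa')$ be the mass of its rightmost atom, and let $I(\kappa')=\int\mathrm e^{\tau s}\kappa'(\mathrm ds)\ge1$. By (4), we must estimate $I(\kappa)$. Set
$$\theta=\frac{\eta}{60\cdot3^k2^{k^2}R^{4k}},\qquad\zeta=\theta\,\mathrm e^{-R^2/2},\qquad J=\Big\lceil\frac{5k^2\,81^k}{\theta^2\eta}\Big\rceil.$$

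### B.1 Uniform Monte Carlo Estimates

Let $\mathcal P$ be the space of polynomials of degree at most $k-1$. For $P\in\mathcal P$ and $g\in\mathbb R^d$, define $F(P,g)\in\mathbb R^{k+1}$ by
$$F_j(P,g)=\frac{\mathbb E_Z\big[P(\|Z\|^2)\langle g,Z\rangle^{2j}\big]}{(2j-1)!!},\qquad0\le j\le k,$$
where $(-1)!!=1$. This is linear in $P$ and a polynomial of degree at most $2k$ in $g$. For $g\sim\mathcal N(0,I)$,
$$\mathbb E_gF_j(P,g)=\int s^jP\,\mathrm d\kappa.$$

Draw $g_1,\dots,g_J$ independently from $\mathcal N(0,I)$, and define two seminorms on $\mathcal P$ by
$$|P|^2=\mathbb E_g\|F(P,g)\|^2,\qquad|P|_J^2=\frac1J\sum_{l=1}^J\|F(P,g_l)\|^2.$$

**Lemma 4.** *With probability at least $1-\eta$, every $P\in\mathcal P$ satisfies*
$$\tfrac12|P|\le|P|_J\le2|P|,\qquad\Big\|\frac1J\sum_{l}F(P,g_l)-\mathbb E_gF(P,g)\Big\|\le\theta|P|.\tag{6}$$

*Proof.* If $|P|=0$, then $F(P,\cdot)$ vanishes identically. We may therefore pass to the quotient by such polynomials. Choose an orthonormal basis $P_1,\dots,P_r$ of the quotient, where $r\le k$. By Minkowski's inequality and Lem. 1,
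$$\big(\mathbb E\|F(P_i,g)\|^4\big)^{1/2}\le\sum_j\big(\mathbb EF_j(P_i,g)^4\big)^{1/2}\le9^k.$$
Hence the Gram matrix $G$ of this basis under $|\cdot|_J$ satisfies $\mathbb E\|G-I_r\|_{\rm F}^2\le k^281^k/J$.

Let $e_i$ be the error of the sample mean for $P_i$. Then $\mathbb E\sum_i\|e_i\|^2\le k/J$. By Markov's inequality, the bounds $\|G-I_r\|_{\rm F}\le\frac12$ and $\sum_i\|e_i\|^2\le\theta^2$ both hold outside an event of probability at most
$$\frac{4k^281^k}J+\frac k{J\theta^2}\le\eta.$$
These two bounds imply (6). $\square$

### B.2 The Estimator

Let $\mathcal P_1$ be the compact set of monic polynomials of degree $k-1$ whose roots all lie in $[0,1]$. The absolute values of the coefficients of each sum to at most $2^{k-1}$.

Apply Lem. 3 to every $g_l$ with a sufficiently small tolerance. With $J(2k+1)S=O_k(R^{8k}\eta^{-3}S)$ queries, we obtain:

- numbers $\widetilde m_i$ within $\zeta$ of $\int s^i\,\mathrm d\kappa$, for $i\le k-1$;
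- vectors $\widetilde F(P,g_l)$, linear in $P$, within $\zeta$ of $F(P,g_l)$ for all $P\in\mathcal P_1$.

Let $\widehat P$ minimize $\big(\frac1J\sum_l\|\widetilde F(P,g_l)\|^2\big)^{1/2}$ over $\mathcal P_1$, and let $\rho$ be the minimum. Put
$$\widetilde f_j=\frac1J\sum_l\widetilde F_j(\widehat P,g_l),\qquad\omega=2\theta\rho+3\zeta.$$
Call a probability measure $\kappa'$ on $[0,1]$ with at most $k$ atoms *admissible* if
$$\Big|\int s^i\,\mathrm d\kappa'-\widetilde m_i\Big|\le\omega\quad(0\le i\le k-2),\qquad\Big|\int s^j\widehat P\,\mathrm d\kappa'-\widetilde f_j\Big|\le\omega\quad(0\le j\le k),\tag{7}$$
$$\rho\le4\cdot3^kw(\kappa')+\zeta.\tag{8}$$
The estimator returns $L(x)I(\kappa')$ for some admissible $\kappa'$, or $L(x)$ if there is none. The choices of $\widehat P$ and $\kappa'$ are semialgebraic problems in $O(k)$ variables, so they can be made measurably.

### B.3 Correctness

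We work on the event (6).

**The true law is admissible.** Let $s_*$ be the rightmost atom of $\kappa$. Choose $P_*\in\mathcal P_1$ that vanishes at all the other atoms. Since $|P_*(s_*)|\le1$, Minkowski's inequality and Lem. 1 give, for a standard normal scalar $\gamma$,
$$\big(\mathbb E_gF_j(P_*,g)^2\big)^{1/2}\le w(\kappa)\frac{(\mathbb E\gamma^{4j})^{1/2}}{\mathbb E\gamma^{2j}}\le3^jw(\kappa).$$
Thus $|P_*|\le2\cdot3^kw(\kappa)$. By the minimality of $\widehat P$,
$$\rho\le|P_*|_J+\zeta\le4\cdot3^kw(\kappa)+\zeta,$$
which is (8). Also, $|\widehat P|\le2|\widehat P|_J\le2(\rho+\zeta)$, so (6) gives
$$\Big|\int s^j\widehat P\,\mathrm d\kappa-\widetilde f_j\Big|\le2\theta(\rho+\zeta)+\zeta\le\omega.$$
The remaining conditions in (7) hold because $\zeta\le\omega$.

**Every admissible law gives an accurate estimate.** Let $\kappa'$ be admissible, and define
$$E_r=\max_{0\le i\le r}\Big|\int s^i\,\mathrm d(\kappa-\kappa')\Big|,\qquad E_{-1}=0.$$
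By (7), $E_{k-2}\le2\omega$. The polynomial $s^j\widehat P$ is monic, and the absolute values of its other coefficients sum to at most $2^{k-1}-1$. So (7) also gives
$$\Big|\int s^{k-1+j}\,\mathrm d(\kappa-\kappa')\Big|\le2\omega+(2^{k-1}-1)E_{k-2+j},\qquad0\le j\le k.$$
By induction, $E_{k-2+j}\le2\omega\,2^{(k-1)j}$ for $0\le j\le k+1$. In particular, $E_{2k-1}\le2^{k^2}\omega$.

Apply (2) to the at most $2k$ atoms of $\kappa+\kappa'$, and let $\bar s$ be the rightmost of them. Since $2\tau\le R^2$,
$$|I(\kappa)-I(\kappa')|\le2^{k^2}\omega\,\mathrm e^{\tau\bar s}\sum_{j=0}^{2k-1}\frac{(2\tau)^j}{j!}\le3\cdot2^{k^2}R^{4k}\,\omega\,\mathrm e^{\tau\bar s}.$$

Put $U=I(\kappa)\vee I(\kappa')\ge1$. One of the two measures has $\bar s$ as its rightmost atom, and the mass $w$ of that atom satisfies $w\,\mathrm e^{\tau\bar s}\le U$. Using (8) for that measure,
$$\omega\,\mathrm e^{\tau\bar s}\le8\cdot3^k\theta\,w\,\mathrm e^{\tau\bar s}+5\zeta\mathrm e^\tau\le10\cdot3^k\theta U.$$
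By the choice of $\theta$, we get $|I(\kappa)-I(\kappa')|\le\eta U/2$. Hence $|\log I(\kappa)-\log I(\kappa')|\le-\log(1-\eta/2)\le\eta$. $\square$

## C Proofs for the Lower Bound

### C.1 Supplementary Lemmas

**Lemma 5 (Two disjoint representations).** *Let $v_1,\dots,v_n\in\mathbb R^D$. For all but at most $8D$ indices $i$, there are disjoint sets $B,B'\subset\{1,\dots,n\}\setminus\{i\}$ and coefficient vectors $c,c'$ of norm at most $1$ such that*
$$v_i=\sum_{j\in B}c_jv_j=\sum_{j\in B'}c'_jv_j.$$

*Proof.* For a set $B$ of indices, let $\Pi_B$ be the orthogonal projection in $\mathbb R^B$ onto the orthogonal complement of the kernel of $z\mapsto\sum_{j\in B}z_jv_j$. Put $\ell_i(B)=(\Pi_B)_{ii}$. Then $\sum_{i\in B}\ell_i(B)=\operatorname{rank}\Pi_B\le D$.

Suppose that $\ell:=\ell_i(B)\le\frac12$. The $i$-th column $z$ of $\Pi_B$ satisfies $\sum_jz_jv_j=v_i$ and $z_i=\|z\|^2=\ell$. Therefore
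$$v_i=\sum_{j\in B\setminus\{i\}}\frac{z_j}{1-\ell}\,v_j,\qquad\sum_{j\ne i}\frac{z_j^2}{(1-\ell)^2}=\frac{\ell}{1-\ell}\le1.\tag{9}$$

Now let $B$ be a uniformly random subset of $\{1,\dots,n\}$. We have $\mathbb E\,\ell_i(B\cup\{i\})=2\,\mathbb E[\mathbf 1_{i\in B}\,\ell_i(B)]$, and likewise for the complement $B^c$. Hence
$$\sum_{i=1}^n\mathbb E\big[\ell_i(B\cup\{i\})+\ell_i(B^c\cup\{i\})\big]\le4D.$$
At most $8D$ summands exceed $\frac12$. For every other $i$, some $B$ makes both terms at most $\frac12$. Apply (9) to $B\cup\{i\}$ and to $B^c\cup\{i\}$. $\square$

**Lemma 6 (Adaptive Gaussian measurements).** *Let $\xi$ be a standard Gaussian vector. A deterministic strategy makes a bounded number of measurements $(\alpha_t,\gamma_t)$, each chosen from the earlier answers. Under $\mathbb P_\vartheta$, $\vartheta\in\{0,1\}$, the answer is $\langle\alpha_t,\xi\rangle+\vartheta\gamma_t$. Let $\mathcal G$ be a measurable set of transcripts, each of which admits a vector $z$ with $\|z\|\le\delta$ and $\langle\alpha_t,z\rangle=\gamma_t$ for all $t$. Then*
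$$|\mathbb P_0(\mathcal G)-\mathbb P_1(\mathcal G)|\le\delta/2.$$

*Proof.* Stop the strategy just before any measurement that would leave the system $\langle\alpha_t,z\rangle=\gamma_t$ without a solution of norm at most $\delta$. This can be decided before the answer is seen, and it does not affect the transcripts in $\mathcal G$.

Apply Gram–Schmidt to the $\alpha_t$ as they arrive, and perform the same linear operations on the $\gamma_t$ and on the answers. Suppose that $\alpha_t$ is a combination of earlier vectors. Since the system is solvable, $\gamma_t$ is the same combination of earlier offsets. The answer is then the same function of the past under both laws, and it can be discarded.

The remaining $\alpha_t$ are orthonormal, so Bessel's inequality gives $\sum_t\gamma_t^2\le\delta^2$ on every run. Given the past, the projection of $\xi$ onto the directions not yet measured is standard Gaussian. The next answer therefore has conditional law $\mathcal N(\vartheta\gamma_t,1)$. By the chain rule, the KL divergence between the two stopped transcript laws is at most $\delta^2/2$. Pinsker's inequality completes the proof. $\square$

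### C.2 Hiding a Component

We use the notation of Prop. 1. Let $\mathcal E$ be the set of unordered pairs $\{j,l\}$, including those with $j=l$, so that $|\mathcal E|\le n^2$. For $e\in\mathcal E$, put $\varphi_e(x)=\mathrm e^{-\|x-m_e\|^2/2}$. With $\psi_j(x)=\mathrm e^{-\|x-y_j\|^2/4}$, the parallelogram identity gives
$$\psi_j\psi_l=\mathrm e^{-\|y_j-y_l\|^2/8}\,\varphi_{jl}.\tag{10}$$
The prefactor is $1$ if $j=l$, and at most $n^{-5}$ otherwise.

**Lemma 7.** *Fix at most $K$ points of $\mathbb R^d$, and let $D=K\binom{d+a}a$. For all but at most $8D$ indices $i$, there is $r\in\mathbb R^{\mathcal E}$ such that*

- *$\|r\|\le3n^{-4}$ and $\sum_er_e=0$;*
- *$\sum_er_e\varphi_e$ and $\varphi_{ii}$ have the same $p$-jet at each of the points.*

*Proof.* Let $v_j\in\mathbb R^D$ list the $a$-jets of $\psi_j$ at the points, and apply Lem. 5. For a non-exceptional $i$, put $A=\sum_{j\in B}c_j\psi_j$ and $A'=\sum_{l\in B'}c'_l\psi_l$.

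Both $\psi_i-A$ and $\psi_i-A'$ have zero $a$-jet at each point. By the Leibniz rule, their product has zero $(2a+1)$-jet there. Since $2a+1\ge p$, the function $\varphi_{ii}=\psi_i^2$ has the same $p$-jets as
$$\psi_iA+\psi_iA'-AA'=:\sum_er^0_e\varphi_e,$$
where the coefficients come from (10).

The pairs $\{i,j\}$, $\{i,l\}$, and $\{j,l\}$ with $j\in B$, $l\in B'$ are all distinct, and none is diagonal. Hence
$$\|r^0\|^2\le n^{-10}\big(\|c\|^2+\|c'\|^2+\|c\|^2\|c'\|^2\big)\le3n^{-10}.$$
The sum $t=\sum_er_e^0$ satisfies $|t|\le n\|r^0\|\le2n^{-4}$. Let $\mathbf 1_{ii}$ be the coordinate vector of the pair $\{i,i\}$, and set
$$r=\frac{r^0-t\,\mathbf 1_{ii}}{1-t}.$$
Its entries sum to zero, its norm is at most $3n^{-4}$, and it produces the same jets as $r^0$. $\square$

### C.3 Proof of Prop. 1

**The hard instances.** Let $\sigma=1/(32n^3)$, and let $\xi\in\mathbb R^{\mathcal E}$ be standard Gaussian. Define
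$$f_0=\sigma\sum_{e\in\mathcal E}(n+\xi_e)\varphi_e,\qquad f_i=\varphi_{ii}+f_0\quad(1\le i\le n).$$
Call $\xi$ *valid* if $\max_e|\xi_e|\le n$. This has probability at least $1-2n^2\mathrm e^{-n^2/2}\ge0.99$. For valid $\xi$, the coefficients of $f_0$ are nonnegative and sum to at most $\frac1{16}$. Thus $\pi_i\propto f_i$ is one of the allowed mixtures.

Let $C_i$ be the set of points strictly closer to $y_i$ than to every other $y_j$. These sets are disjoint. By a union bound, $\mathcal N(y_i,I)$ gives mass at most $\sum_{j\ne i}\mathrm e^{-\|y_i-y_j\|^2/8}\le n^{-4}$ to the complement of $C_i$. So, for valid $\xi$,
$$\pi_i(C_i)\ge\tfrac{16}{17}(1-n^{-4})>0.94.$$

**Reduction to linear measurements.** Suppose that the algorithm has worst-case expected cost $q\le n/\big(1024\binom{d+a}a\big)$. Stop it, with output $0$, if it tries to make more than $K=\lfloor8q\rfloor$ queries. By Markov's inequality, this changes its output law by at most $\frac18$ on every allowed mixture. Moreover, $D=K\binom{d+a}a\le n/128$.

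We reveal $\sum_e\xi_e$ at the start, and answer each query with the $p$-jet of $f_i$. The revealed sum determines $\int f_i$, by a formula that does not involve $i$. These data therefore determine the answers of the oracle for $-\log\pi_i$, and the algorithm can be run on them. We extend it to arbitrary data by letting it output $0$ whenever a density value or the normalizing constant is not positive.

Let $\mathbb P_i$, $0\le i\le n$, be the law of the run with answers taken from $f_i$, and let $X$ be the output. The accuracy of the algorithm gives
$$\mathbb P_i(X\in C_i)\ge0.99\,\big(0.94-\tfrac12-\tfrac18\big)>0.3,\qquad1\le i\le n.\tag{11}$$

**Most components stay hidden.** Let $\mathcal G_i$ be the event that $X\notin C_i$ and that a vector $r$ as in Lem. 7 exists for $i$ and the points actually queried. Every run belongs to $\mathcal G_i$ for all but at most $8D+1$ indices. Hence
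$$\frac1n\sum_{i=1}^n\mathbb P_0(\mathcal G_i)\ge1-\frac1{16}-\frac1n.$$

Fix $i$ and condition on the random seed. After known terms are subtracted, a partial derivative $\partial$ at a query point $x$ is a measurement as in Lem. 6, with
$$\alpha=\big(\sigma\,\partial\varphi_e(x)\big)_{e\in\mathcal E},\qquad\gamma=\partial\varphi_{ii}(x).$$
Here $\vartheta=0$ under $\mathbb P_0$, and $\vartheta=1$ under $\mathbb P_i$. The initial measurement has $\alpha=(1,\dots,1)$ and $\gamma=0$.

On $\mathcal G_i$, the vector $z=r/\sigma$ solves all the equations $\langle\alpha,z\rangle=\gamma$, and $\|z\|\le96/n\le\frac18$. Lem. 6, averaged over the seed, gives $\mathbb P_i(\mathcal G_i)\ge\mathbb P_0(\mathcal G_i)-\frac1{16}$. Consequently,
$$\frac1n\sum_{i=1}^n\mathbb P_i(X\in C_i)\le1-\frac1n\sum_{i=1}^n\mathbb P_i(\mathcal G_i)\le\frac18+\frac1n<0.3,$$
which contradicts (11). $\square$
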